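# The Limits of Single-Promotion Data in Promotion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promotions raise current sales and depress later ones, so the profit of a promotion calendar is nonlinear. Cohen, Leung, Panchamgam, Perakis and Smith plan the calendar of a single item with a linear program (LP) whose coefficients are the profits of single promotions. We ask how much any method, randomized and with unlimited computation, can guarantee from these coefficients. Throughout, margins are nonnegative, and fatigue grows with the discount and fades with time. For multiplicative demand, the LP guarantees a fraction $\underline{R}$ of the optimal profit, where $\underline{R}$ bounds the cumulative fatigue. We show that, in the worst case over horizons and price ladders, this is the best possible guarantee whenever $\underline{R}\ge 1/2$. The loss bound of the LP for additive demand is also the best possible. For $\underline{R}<1/2$, the best fraction in expectation is $\Theta(1/\ln(1/\underline{R}))$. We then allow multiplicative fatigue of any strength over $T$ weeks. The best deterministic approximation ratio is $\Theta(\sqrt T)$ with two prices and $T^{1-o(1)}$ with arbitrary ladders. The best randomized ratio is $2^{\Theta(\sqrt{\log T})}$ in both cases. It is attained by adding random frequency limits to the LP and keeping a random subset of the resulting promotions.

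*Key words:* Promotion Optimization, Promotion Fatigue, Minimax Lower Bounds, Randomized Algorithms

## 1. Introduction

A shopper who buys discounted coffee this week needs less of it next week. Because of this promotion fatigue, the value of a promotion depends on the promotions that precede it, and a retailer cannot evaluate the weeks of a calendar one at a time.

Cohen et al. (2017) proposed a simple way around this difficulty. For each week and each price, they compute the change in total profit when that promotion is the only one in the calendar. An LP then maximizes the sum of these coefficients subject to the business rules. For multiplicative demand, they prove that the optimal profit is at most $1/\underline{R}$ times the profit of the LP plan. For additive demand, they prove that the loss is at most $\overline{R}$. Both quantities are explicit functions of the fatigue. In their supermarket data, the reported values of $\underline{R}$ lie between $0.733$ and $1$.

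The method is attractive because demand enters only through one table of coefficients. It is less clear that adding up the entries is the best use of this table. A planner could spread promotions apart, prefer shallow discounts, tighten the business rules or randomize. The tightness examples of Cohen et al. evaluate a particular optimal solution of the LP, so they exclude none of these alternatives. This leads to our question: what is the best guarantee that the single-promotion coefficients can support?

We call any method that sees demand only through these coefficients and the no-promotion profit a *coefficient rule*. Our lower bounds hold for all such rules and need no complexity assumption. They do not apply to methods that also use the exact fatigue functions.

### Contributions

- *We show that the LP is an optimal coefficient rule under moderate fatigue.* For multiplicative demand and each $R\ge 1/2$, no rule has a ratio below $1/R$ on all instances with $\underline{R}\ge R$. For additive demand, no rule reduces the loss bound $\overline{R}$ by a constant factor. The examples use long horizons and long ladders.

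- *We find the order of the best ratio under strong fatigue.* For $R<1/2$, we determine it within a factor $e$. It grows like $\ln(1/R)$. When only consecutive promotions can interact, it is exactly $2$.

- *We determine how the best ratio grows with the horizon when multiplicative fatigue is unrestricted.* The LP has no guarantee in this setting. The best randomized rule has ratio $2^{\Theta(\sqrt{\log T})}$, which exceeds every power of $\log T$ and is below every power of $T$. The lower bound needs only two prices. The upper bound holds for every ladder and is attained in polynomial time.

- *We show that randomization is essential for this result.* Deterministic rules have ratio $\Theta(\sqrt T)$ with two prices and $T^{1-o(1)}$ with arbitrary ladders.

## 2. Literature review

Our work draws on three lines of research: promotion optimization, optimization against an unknown objective, and decisions from limited data.

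The closest work is Cohen et al. (2017), whose model we adopt. We cite their results by the numbering of their working paper. Later papers mostly address computation with a known demand model. Cohen et al. (2020) give a graphical method whose running time is exponential in the memory, and prove NP-hardness for general demand. Cohen et al. (2021) extend the linear approximation to several items, and He and Tawarmalani (2024) develop mixed-integer formulations. Baek et al. (2025) characterize optimal price cycles under a reference effect. We know of no earlier lower bound that covers all uses of the single-promotion coefficients.

In robust combinatorial optimization, one solution must serve a whole family of objectives. For matchings with an unknown cardinality bound, Hassin and Rubinstein (2002) obtain the optimal deterministic factor, and Matuschke et al. (2018) show that randomization improves it. Kobayashi and Takazawa (2017) study the knapsack version. Chakrabarty and Swamy (2019) round ordered norms to a small family, and Gupta et al. (2023) bound the number of solutions needed to serve all such norms. Unknown fatigue acts like an unknown cardinality bound at every time scale at once. The interplay of these scales produces the rate $2^{\Theta(\sqrt{\log T})}$.

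Limits on optimization from partial information appear in Balkanski et al. (2017) for set functions and in Ahmadnejadsaein et al. (2026) for assortments. Those results concern other observations and objectives.

Several of our tools are standard. The randomized lower bounds use the averaging principle of Yao (1977). Guessing a class at random follows Awerbuch et al. (1994), and sampling a solution to reduce conflicts is common in packing problems (Bansal et al. 2012). Our encoding of a growth profile by a binary word adapts the covering of Lipschitz functions by Kolmogorov and Tikhomirov (1959).

Sections 3 and 4 set up the model and the minimax problem. Section 5 treats guarantees in terms of the fatigue, and Section 6 treats guarantees in terms of the horizon. Section 7 concludes. The supporting results are proved in the Appendix.

## 3. Model and Assumptions

We consider one item and use the following notation:

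- $T$: the number of weeks.
- $L\ge1$: the largest number of promotions allowed.
- $S\ge0$: the number of regular weeks required between two promotions.
- $q^0>q^1>\dots>q^K>0$: the price ladder, with regular price $q^0$.
- $c_t$: the unit cost in week $t$.
- $M$: the number of past prices that affect demand.

We write $\log$ for the logarithm in base 2.

### 3.1. Business Rules

A *promotion* $(t,k)$, with $k\ge 1$, charges $q^k$ in week $t$. We call $k$ its *depth*. A *plan* is a set $A$ of at most $L$ promotions whose weeks differ pairwise by at least $S+1$. All other weeks, including those before week 1, have the regular price. A plan has at most
$$\tilde L=\min\{L,\lfloor (T-1)/(S+1)\rfloor+1\}$$
promotions.

### 3.2. Assumptions

Except in Section 5.2, demand is multiplicative:
$$d_t=f_t(p_t)\prod_{m=1}^M g_m(p_{t-m}).$$

**ASSUMPTION 1.**
1. *$f_t\ge0$ and $c_t\le q^K$ for all $t$.*
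2. *$0<g_m(q^k)\le 1$, with $g_m(q^k)=1$ if $k=0$ or $m>M$.*
3. *$g_m(q^k)$ is nonincreasing in the depth $k$ and nondecreasing in the lag $m$.*

Parts 2 and 3 are the fatigue assumptions of Cohen et al. (2017). Part 1 makes every weekly profit nonnegative, so that ratios are meaningful.

## 4. Problem Formulation

Define
$$r_t^k=(q^k-c_t)f_t(q^k),\qquad G_A(t)=\prod_{(s,k)\in A,\ s<t}g_{t-s}(q^k).$$
If plan $A$ charges $q^k$ in week $t$, that week earns $r_t^kG_A(t)$. Let $POP(A)$ be the total profit, $OPT$ its maximum over plans, and $P_0=POP(\emptyset)$. The single-promotion coefficients are
$$b_t^k=POP(\{(t,k)\})-P_0=r_t^k-r_t^0-\sum_{u=t+1}^T r_u^0\bigl(1-g_{u-t}(q^k)\bigr).\tag{1}$$
The *LP plan* maximizes $b(A)=\sum_{(t,k)\in A}b_t^k$. Theorem 2 of Cohen et al. (2017) states that it earns at least $\underline{R}\cdot OPT$, where
$$\underline{R}=\prod_{i=1}^{\tilde L-1}g_{i(S+1)}(q^K).$$

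**DEFINITION 1.** The *data* of an instance are $T$, $L$, $S$, the ladder, the costs, $P_0$ and all the $b_t^k$. A *coefficient rule* maps the data to a probability distribution over plans. Its *ratio* on an instance is $OPT/\mathbb E[POP(A)]$, with $0/0=1$. The *optimal ratio* for a class of instances is the infimum, over rules, of the supremum of the ratio over the class.

A rule may be tailored to the class. For example, it may use a known lower bound on $\underline{R}$.

All our multiplicative examples are *slot instances*. Costs are zero, and some weeks are designated as slots. Slot $t$ has a reward $r_t>0$ and a depth $k(t)\ge1$. We set $f_t(q^k)=r_t/q^k$ if $t$ is a slot and $k\ge k(t)$, and $f_t(q^k)=0$ otherwise. Then $P_0=0$ and $b_t^k=r_t^k$, so the data do not depend on the fatigue functions.

In a slot instance, deleting promotions with zero coefficient and changing the others to depth $k(t)$ never lowers profit, whatever the fatigue. When bounding profit from above, we may therefore treat a plan as a set of slots.

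We also use the following *averaging principle*. Suppose that finitely many instances share their data, that each has $OPT\ge U$, and that every fixed plan earns at most $u$ on average over them. Then every rule has ratio at least $U/u$ on one of them, because it draws its plan from the same distribution in all of them.

**Remark.** Our families of slot instances share the functions $f_t$, so the bounds also hold for rules that know these functions. For coefficient rules, zero demand in regular weeks is only a convenience. For $\eta>0$, put $r_t^0=\eta$ and
$$r_t^k=b_t^k+\eta+\eta\sum_{u>t}\bigl(1-g_{u-t}(q^k)\bigr).$$
Demand is then positive, the family still shares its data, and the profit of each plan changes by at most $\eta T^2$.

## 5. Guarantees in Terms of the Fatigue

### 5.1. Multiplicative Demand

For $0<R<1$, let $\rho(R)$ be the optimal ratio for the class of all instances with $\underline{R}\ge R$. The horizon and the ladder are unrestricted.

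#### 5.1.1. Bounds on Quality of Approximation

**THEOREM 1.**
1. *If $R\ge1/2$, then $\rho(R)=1/R$.*
2. *If $R<1/2$, then*
$$\max\Bigl\{2,\frac{\ln(1/R)}{1-R}\Bigr\}\le\rho(R)\le\begin{cases}1/R,&R\ge 1/e,\\ e\ln(1/R),&R\le 1/e.\end{cases}$$
3. *For the subclass with $M\le 2S+1$, the optimal ratio is $\min\{1/R,2\}$ for every $R\in(0,1)$.*

*Proof.* The lower bounds are Proposition 1 below. The upper bounds $1/R$ and $e\ln(1/R)$ follow from part 1 of Proposition 2, with $p=1$ and $p=1/\ln(1/R)$ respectively. The upper bound $2$ is part 2 of that proposition. $\square$

**PROPOSITION 1 (Hidden harmless promotions).** *Let $0<R<1$ and $\varepsilon>0$. Every coefficient rule has:*
1. *ratio at least $\min\{1/R,2\}-\varepsilon$ on some instance with $\underline{R}=R$ and $M\le2S+1$;*
2. *ratio at least $\ln(1/R)/(1-R)-\varepsilon$ on some instance with $\underline{R}\ge R$.*

The proof is in Appendix A. Assumption 1 appears to offer two ways to limit the harm of a promotion: run it earlier, or make it shallower. We set the two against each other, so that earlier slots require deeper discounts. With suitable spacing, any subset of the slots can then be the harmless one.

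**PROPOSITION 2 (Sampling the LP plan).**
1. *Keeping each promotion of the LP plan independently with probability $p\in(0,1]$ earns at least $p\,\underline{R}^{\,p}\cdot OPT$ in expectation.*
2. *If $M\le 2S+1$, keeping either its odd-numbered or its even-numbered promotions, with equal probability, earns at least $OPT/2$ in expectation.*

Proposition 2 and the upper bounds of Section 6 use the next lemma, which separates the role of the coefficients from that of the fatigue.

**LEMMA 1 (Discounted coefficients).** *Let $\Phi(A)=\sum_{(t,k)\in A}b_t^kG_A(t)$. Every plan satisfies*
$$\Phi(A)\le POP(A)\le P_0+\Phi(A).$$

Lemma 1 and Proposition 2 are proved in Appendix B. They refine the arguments for Lemma 1 and Proposition 2 of Cohen et al. (2017).

#### 5.1.2. Illustrating the bounds

The horizons in Proposition 1 are exponential in the length of the ladder. For deterministic rules and mild fatigue, four weeks already show most of the effect.

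**Example.** Let $T=4$, $S=1$ and $L=K=2$. Week 1 is a slot of depth 2 and week 2 is a slot of depth 1, each with reward $1-R$. Week 4 is a slot of depth 1 with reward 1. Consider two instances, in which all unlisted factors equal 1:

- In the first, $g_m(q^2)=R$ for $m\le3$.
- In the second, $g_m(q^1)=g_m(q^2)=R$ for $m\le 2$.

Both have $\underline{R}=R$, and the profits are as follows.

| Slots used | First instance | Second instance |
|---|---|---|
| Weeks 1 and 4 | $1$ | $2-R$ |
| Weeks 2 and 4 | $2-R$ | $1$ |
| At most one slot | at most $1$ | at most $1$ |

Every deterministic rule has ratio at least $2-R$ on one of the two. At $R=0.8748$, the value that Cohen et al. report for their first coffee brand with $S=1$, this lower bound is $1.125$. Their guarantee is $1.143$.

### 5.2. Additive Demand

Here demand is $d_t=f_t(p_t)+\sum_{m=1}^Mg_m(p_{t-m})$. The terms $g_m(q^k)\le0$ vanish for $k=0$ or $m>M$, are nonincreasing in $k$, and are nondecreasing in $m$. The coefficients are again $b_t^k=POP(\{(t,k)\})-P_0$. Theorem 3 of Cohen et al. (2017) states that the LP plan loses at most
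$$\overline{R}=\sum_{1\le i<j\le\tilde L}(q^0-q^K)\,\bigl|g_{(j-i)(S+1)}(q^K)\bigr|.$$

**THEOREM 2.** *For every coefficient rule, every $L\ge2$ and every $\varepsilon>0$, there is an additive instance with promotion limit $L$, positive demand under every plan, and $\overline{R}>0$, such that*
$$OPT-\mathbb E[POP(A)]\ge(1-\varepsilon)\overline{R}.$$

The proof, in Appendix C, reverses the construction of Proposition 1. With the coefficients held fixed, interactions between promotions now raise profit, so we hide the slots that do interact.

## 6. Guarantees in Terms of the Horizon

We return to multiplicative demand and drop the lower bound on $\underline{R}$. The LP plan then has no guarantee even for $T=2$. It accepts an arbitrarily small gain in week 1, although this promotion may erase almost all of a large gain in week 2.

### 6.1. Randomized Rules

Let $\rho_T$ be the optimal ratio for the class of all instances with horizon $T$ that satisfy Assumption 1.

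**THEOREM 3.** *As $T\to\infty$,*
$$\frac{2^{\sqrt{(\log T)/2}}}{(\log T)^{O(1)}}\ \le\ \rho_T\ \le\ 2^{2\sqrt{\log T}}\,(\log T)^{O(1)}.$$
*The lower bound holds already for $K=1$. The upper bound is attained by a polynomial-time rule.*

*Proof.* Apply Proposition 3 below with $W=1$ and the largest $J$ such that $2J^2+J\log(4J)\le\log T$. Then $J=\sqrt{(\log T)/2}-O(\log\log T)$, which gives the lower bound. The upper bound is Proposition 4. $\square$

Both propositions describe a calendar by how its number of promotions grows with the length of the window in which they are counted. We encode this growth by a word $\sigma\in\{0,1\}^J$, and write
$$h_\sigma(j)=\sigma_1+\dots+\sigma_j,\qquad h_\sigma(0)=0.$$

**PROPOSITION 3 (Incomparable calendars).** *Let $J,W\ge1$ be integers and let $T\ge W(4J\cdot4^J)^J$. Every coefficient rule has ratio at least*
$$\frac{2^J}{2e(J+1)^3}$$
*on some instance with horizon $T$, $K=1$, $S=0$ and $g_m(q^1)\ge1-1/W$ for all $m$.*

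Appendix D builds many calendars of equal size, each more crowded than every other at some time scale. For each calendar, there is a fatigue function that tolerates it and ruins all the others.

With $W=\lceil\sqrt T\rceil$, the bound is still $2^{\Omega(\sqrt{\log T})}$. The rate therefore persists even if the planner knows each fatigue factor to within $T^{-1/2}$.

We now define the rule for the upper bound. For $T\ge2$, put
$$H=\lceil\log T\rceil,\qquad J=\lceil\sqrt H\,\rceil,\qquad B=2^J,\qquad \beta=\max_{t,k}b_t^k.$$

1. If $\beta\le0$, return the empty plan. Otherwise, return it with probability $1/2$ and continue with the remaining probability.
2. Independently and uniformly, draw a word $\sigma\in\{0,1\}^J$ and a target $v\in\{2^a\beta:a=-H-1,\dots,H\}$.
3. Add the following business rules: for $j=1,\dots,J$, any $B^j$ consecutive weeks contain at most $B^{h_\sigma(j)}$ promotions. Windows may extend beyond the horizon.
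4. For each $\kappa=1,\dots,K$, maximize $b(A)$ over plans that obey these rules and use only promotions with positive coefficient and depth at most $\kappa$. Take a maximizer $A$ for the smallest $\kappa$ whose value is at least $v$. If there is no such $\kappa$, take $A=\emptyset$.
5. Keep each promotion of $A$ independently with probability $p=1/(4B(H+1)^2)$.

When the variables in Step 4 are ordered by week, each constraint has its ones in consecutive positions. The matrix is thus totally unimodular, as in Theorem 1 of Cohen et al. (2017), and Step 4 consists of $K$ linear programs.

**PROPOSITION 4 (Random frequency limits).** *This rule has ratio at most $128\cdot4^J(H+1)^5$.*

The proof is in Appendix E.

### 6.2. Deterministic Rules

**THEOREM 4.** *Let $T\ge2$. Among deterministic coefficient rules, the optimal ratio for instances with horizon $T$ that satisfy Assumption 1 lies:*
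1. *between $\sqrt T$ and $6\lceil\sqrt T\rceil$ if $K=1$;*
2. *between $(T-1)/\ln T-1$ and $T$ if the ladder is arbitrary.*

The proof is in Appendix F. The rule for part 1 solves the LP with a separation of at least $\sqrt T$ weeks and discards its weakest promotions.

## 7. Conclusions

Among methods that see demand only through single-promotion profits, the LP of Cohen et al. (2017) has the best worst-case guarantee for multiplicative demand with $\underline{R}\ge1/2$, and its additive loss bound is also optimal. A better guarantee in these cases needs more information, such as the fatigue functions, or a narrower class of instances. Our examples do not have log-log demand, and they do not exclude improvements for that model or for a fixed short horizon.

Under strong multiplicative fatigue, the same coefficients support much more than the LP extracts from them. The best randomized ratio is of order $\ln(1/\underline{R})$ in terms of the fatigue, and $2^{\Theta(\sqrt{\log T})}$ in terms of the horizon. The horizon result is asymptotic, and the constants in Proposition 4 are too large for retail horizons. We have not determined the exact value of $\rho(R)$ for $R<1/2$, or the constant in the exponent of Theorem 3.

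## References

Ahmadnejadsaein, M., A. Bennouna, O. El Housni. 2026. The value of experiments in assortment optimization. arXiv:2610.40557.

Awerbuch, B., Y. Bartal, A. Fiat, A. Rosén. 1994. Competitive non-preemptive call control. *Proc. SODA*.

Baek, J., W. Ma, D. Mitrofanov. 2025. Personalized promotions in practice: Dynamic allocation and reference effects. arXiv:2512.23781.

Balkanski, E., A. Rubinstein, Y. Singer. 2017. The limitations of optimization from samples. *Proc. STOC*.

Bansal, N., N. Korula, V. Nagarajan, A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* **8**.

Chakrabarty, D., C. Swamy. 2019. Approximation algorithms for minimum norm and ordered optimization problems. *Proc. STOC*.

Cohen, M. C., S. Gupta, J. J. Kalas, G. Perakis. 2020. An efficient algorithm for dynamic pricing using a graphical representation. *Production and Operations Management* **29**(10).

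Cohen, M. C., J. J. Kalas, G. Perakis. 2021. Promotion optimization for multiple items in supermarkets. *Management Science* **67**(4).

Cohen, M. C., N.-H. Z. Leung, K. Panchamgam, G. Perakis, A. Smith. 2017. The impact of linear optimization on promotion planning. *Operations Research* **65**(2).

Gupta, S., J. Moondra, M. Singh. 2023. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

Hassin, R., S. Rubinstein. 2002. Robust matchings. *SIAM Journal on Discrete Mathematics* **15**(4).

He, T., M. Tawarmalani. 2024. Discreteness to convexity: Promotion planning via simplotope triangulation. arXiv:2408.04562.

Kobayashi, Y., K. Takazawa. 2017. Randomized strategies for cardinality robustness in the knapsack problem. *Theoretical Computer Science* **699**.

Kolmogorov, A. N., V. M. Tikhomirov. 1959. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* **14**(2).

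Matuschke, J., M. Skutella, J. A. Soto. 2018. Robust randomized matchings. *Mathematics of Operations Research* **43**(2).

Yao, A. C.-C. 1977. Probabilistic computations: Toward a unified measure of complexity. *Proc. FOCS*.

## Appendix A: Proof of Proposition 1

Fix integers $n,N\ge2$ and $D\ge0$, and a number $\gamma\in(0,1)$. Let $L=n$ and $K=nN$. For $k=1,\dots,K$, slot $k$ has depth $k$ and reward 1. It belongs to *stage* $i(k)=n+1-\lceil k/N\rceil$ and lies in week
$$t_k=(i(k)-1)D+2^K-2^k+1.$$
Let $T=t_1$. Deeper slots come earlier, and for $l<k$,
$$t_l-t_k=(i(l)-i(k))D+(2^k-2^l),\qquad 2^{k-1}\le 2^k-2^l<2^k.\tag{2}$$

Each slot is either *short*, with $m_k=D+2^{k-1}-1$, or *long*, with $m_k=D+2^k-1$. Set $g_m(q^k)=\gamma$ for $m\le m_k$, and $g_m(q^k)=1$ otherwise. We have $m_k\le m_{k+1}$ for every assignment of types, so Assumption 1 holds. By (2), in both cases below, a short slot affects no later slot.

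In instance $j\in\{1,\dots,N\}$, slot $k$ is short exactly when $k\equiv j\pmod N$. Each stage then has one short slot, and each slot is short in exactly one instance.

**1.** Take $D=2^K$, $S=D-1$ and $\gamma=R$. Then $T=nD-1$ and $\tilde L=n$. Since $D\le m_K\le 2D-1$, we have $\underline{R}=R$ and may take $M=2S+1$.

By (2), a set of slots is a plan exactly when it has at most one slot per stage. A long slot affects all slots of the next stage and none of any later stage. The short slots form a plan, so $OPT\ge n$.

Fix a plan. Suppose that its stages form $a$ maximal runs of consecutive stages, and that it uses $a+a'$ stages in total. Runs are separated by unused stages, so $2a+a'\le n+1$. The first slot of each run earns 1. Every other slot earns $R$, except in the one instance where its predecessor is short, in which it earns 1. The average profit is therefore at most
$$a+a'(R+1/N)\le(n+1)\max\{1/2,\ R+1/N\}.$$
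Apply the averaging principle and let $n,N\to\infty$.

**2.** Take $D=0$, $S=0$ and $\gamma=R^{1/n}$, so that $\underline{R}\ge\gamma^{n-1}\ge R$. By (2), a long slot affects every later slot. The short slots again give $OPT\ge n$.

A fixed plan has at most $n$ slots, so it contains a short slot in at most $n$ instances. In those it earns at most $n$, and in the others at most $1+\gamma+\dots+\gamma^{n-1}$. Its average profit is at most
$$\frac{1-R}{1-\gamma}+\frac{n^2}{N}.$$
Apply the averaging principle, let $N\to\infty$, and then use $n(1-R^{1/n})\to\ln(1/R)$. $\square$

## Appendix B: Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* By (1), $b_t^k\le r_t^k$. Regular weeks earn nonnegative profit, so $\Phi(A)\le POP(A)$.

For the other inequality, add the promotions of $A$ in time order. Let $A'$ consist of those before $(t,k)$. Adding $(t,k)$ changes the profit by
$$G_{A'}(t)(r_t^k-r_t^0)-\sum_{u>t}G_{A'}(u)\,r_u^0\bigl(1-g_{u-t}(q^k)\bigr).$$
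Since fatigue fades, $G_{A'}(u)\ge G_{A'}(t)=G_A(t)$ for $u>t$. The change is thus at most $G_A(t)b_t^k$. Summing the changes proves the claim. $\square$

*Proof of Proposition 2.* Let $A=\{(t_1,k_1),\dots,(t_n,k_n)\}$ be the LP plan, listed in time order, and put $t_{n+1}=T+1$. For any plan, $\Phi$ is at most the sum of its positive coefficients, which is at most $b(A)$. Lemma 1 therefore gives $OPT\le P_0+b(A)$. Define
$$y_0=\sum_{u<t_1}r_u^0,\qquad y_i=r_{t_i}^{k_i}+\sum_{t_i<u<t_{i+1}}r_u^0\,g_{u-t_i}(q^{k_i}).$$
By (1), $y_i\ge b_{t_i}^{k_i}+\sum_{t_i\le u<t_{i+1}}r_u^0$. Hence $\sum_{i=0}^n y_i\ge P_0+b(A)\ge OPT$.

Every subplan of $A$ earns $y_0$ before week $t_1$. If it keeps promotion $i$, then in the weeks $t_i\le u<t_{i+1}$ it earns at least
$$y_i\prod_{j<i,\ j\text{ kept}}g_{(i-j)(S+1)}(q^K).\tag{3}$$
Otherwise, it earns a nonnegative amount in these weeks.

For part 1, the weighted AM–GM inequality gives $1-p+px\ge x^p$ for $x>0$. By independence and $i\le\tilde L$, these weeks earn at least $p\,\underline{R}^{\,p}y_i$ in expectation. For part 2, kept indices differ by at least 2 and $2(S+1)>M$, so the product in (3) equals 1. These weeks then earn at least $y_i/2$ in expectation. Summing over $i$ completes both parts. $\square$

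## Appendix C: Proof of Theorem 2

For additive demand, expanding the profit gives the identity in Proposition 4 of Cohen et al. (2017):
$$POP(A)=P_0+b(A)+\sum_{(s,k),(t,l)\in A,\ s<t}(q^0-q^l)\,|g_{t-s}(q^k)|.\tag{4}$$

Use the weeks $t_k$, the stages and the ranges $m_k$ from part 1 of Appendix A, with $n=L$, $D=2^K$ and $S=D-1$. This time, $k$ is *long* in instance $j$ exactly when $k\equiv j\pmod N$. Set $g_m(q^k)=-1$ for $m\le m_k$, and $g_m(q^k)=0$ otherwise. Take zero costs and a ladder with
$$q^0=1,\qquad q^1=\frac12+\frac1{2N},\qquad q^K=\frac12.$$
Then $\overline{R}=(n-1)/2$. Only consecutive promotions interact, so the last sum in (4) is at most $\overline{R}$.

Set $f_t(q^0)=Z$ and, for $k\ge1$,
$$f_t(q^k)=\frac{Z+\min\{m_k,T-t\}+n\,\mathbf 1[t=t_k]}{q^k}.$$
For a large enough $Z$, common to all instances, demand is positive under every plan and decreases with the current price. In every instance, $P_0=ZT$ and $b_t^k=n\,\mathbf 1[t=t_k]$. The instances therefore share their data.

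By (4), the $n$ long promotions $(t_k,k)$ earn at least $P_0+n^2+(1-1/N)\overline{R}$.

Now fix a plan. If it has fewer than $n$ promotions of the form $(t_k,k)$, it earns at most $P_0+n^2-n+\overline{R}\le P_0+n^2$. Otherwise, it consists of one such promotion per stage. Each of its $n-1$ consecutive pairs then interacts in exactly one instance, so its average profit is at most $P_0+n^2+\overline{R}/N$.

Every rule thus has expected loss at least $(1-2/N)\overline{R}$ in some instance. Take $N\ge2/\varepsilon$. $\square$

## Appendix D: Proof of Proposition 3

Let $B=2J\cdot4^J$, so that $T\ge W2^JB^J$.

**Step 1: The calendars.** As $\sigma$ ranges over $\{0,1\}^J$, the pair $\bigl(h_\sigma(J),\sum_{i=1}^Jh_\sigma(i)\bigr)$ takes at most $(J+1)^3$ values. Choose a set $\mathcal F$ of $N\ge2^J/(J+1)^3$ words with the same pair, and let $h$ be their common value of $h_\sigma(J)$. Distinct words $\sigma,\tau\in\mathcal F$ have different sequences $h_\sigma$ and $h_\tau$ with equal sums. Hence
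$$h_\sigma(i)\ge h_\tau(i)+1\quad\text{for some } i\in\{1,\dots,J\}.\tag{5}$$

For $\sigma\in\mathcal F$, define a set of integers by its digits:
$$X_\sigma=\Bigl\{a_0+W\sum_{i=1}^Ja_iB^{i-1}:\ 0\le a_0<W,\ \ 0\le a_i\le\sigma_i(B-1)\text{ for }i\ge1\Bigr\}.$$
This set lies in $[0,WB^J)$ and has $WB^h$ elements. Place translates of these $N\le 2^J$ sets in disjoint intervals of the horizon, keeping the same names. All their weeks are slots of reward 1. Let $K=1$, $S=0$ and $L=WB^h$.

There is one instance for each $\tau\in\mathcal F$. In it, put
$$\theta_i=\frac1{JWB^{h_\tau(i)}},\qquad i=1,\dots,J.$$
For $m<WB^J$, let $g_m(q^1)=e^{-\theta_i}$, where $i\ge1$ is the smallest index with $m<WB^i$. For larger $m$, let $g_m(q^1)=1$. The $\theta_i$ are nonincreasing and at most $1/W$. Thus Assumption 1 holds and $g_m(q^1)\ge1-1/W$.

**Step 2: The calendar $X_\tau$ is profitable in instance $\tau$.** The set $X_\tau$ meets exactly $WB^{h_\tau(i)}$ residue classes modulo $WB^i$. It therefore has at most that many slots in any $WB^i$ consecutive weeks. For $t\in X_\tau$, it follows that
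$$-\ln G_{X_\tau}(t)\le\sum_{i=1}^JWB^{h_\tau(i)}\theta_i=1.$$
Hence $OPT\ge L/e$.

**Step 3: The other calendars earn little in instance $\tau$.** Let $\sigma\ne\tau$ and take $i$ from (5). Group the slots of $X_\sigma$ by their digits $a_{i+1},\dots,a_J$. There are $B^{h-h_\sigma(i)}$ groups. Within a group, all lags are below $WB^i$, so each promotion multiplies the later profits of that group by at most $e^{-\theta_i}$. Under any plan, a group thus earns at most
$$\frac1{1-e^{-\theta_i}}\le\frac2{\theta_i},$$
where we used $\theta_i\le1$. The slots of $X_\sigma$ therefore earn at most
$$2JW\,B^{h-h_\sigma(i)+h_\tau(i)}\le\frac{2JL}{B}=\frac{L}{4^J}.$$
Together, the calendars other than $X_\tau$ earn at most $L/2^J\le L/N$.

**Step 4: Averaging.** A fixed plan $A$ earns at most $|A\cap X_\tau|+L/N$ in instance $\tau$. The calendars are disjoint and $|A|\le L$, so its average profit is at most $2L/N$. The averaging principle gives a ratio of at least $N/(2e)$. $\square$

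## Appendix E: Proof of Proposition 4

If $\beta\le0$, the empty plan is optimal by Lemma 1. Assume that $\beta>0$. Let $A^*$ maximize $\Phi$ over all plans, and put $\Phi^*=\Phi(A^*)$. Then $\Phi^*\ge\beta$ and $OPT\le P_0+\Phi^*$.

**Step 1: A valuable subplan with similar fatigue curves.** Let $A_1$ consist of the promotions $(t,k)\in A^*$ with $b_t^kG_{A^*}(t)\ge\beta/(2T)$. The others contribute at most $\beta/2$ to $\Phi^*$, so $b(A_1)\ge\Phi^*/2$. Every $(t,k)\in A_1$ satisfies
$$b_t^k\ge\frac{\beta}{2T},\qquad G_{A^*}(t)\ge\frac1{2T}.\tag{6}$$

For each depth $k$ and each $i=0,\dots,H-1$, let $z_k(i)$ be the largest $z\in\{0,\dots,H\}$ such that $1-g_{2^i}(q^k)\le2^{-z}$. Each coordinate of the vector $z_k$ is nonincreasing in $k$, and the coordinates sum to an integer between $0$ and $H^2$. So there are at most $H^2+1$ distinct vectors. For one of them, say $z$, the set $A_2=\{(t,k)\in A_1:z_k=z\}$ satisfies
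$$b(A_2)\ge\frac{\Phi^*}{2(H+1)^2}.\tag{7}$$
Let $\kappa^*$ be the largest depth in $A_2$. By Assumption 1,
$$1-g_m(q^k)\le2^{-z(i)}\qquad\text{for } k\le\kappa^*,\ m\ge2^i.\tag{8}$$

**Step 2: Window counts of the subplan.** For $i\ge0$, let $n(i)$ be the largest number of promotions of $A_2$ in $2^i$ consecutive weeks. Then $n(0)=1$ and $n(i)\le n(i+1)\le2n(i)$. We claim that
$$n(i)\le2(H+1)\,2^{z(i)}\qquad\text{for } i<H.\tag{9}$$
This is clear if $z(i)=H$. Otherwise, every depth $k$ used in $A_2$ has $g_m(q^k)<1-2^{-z(i)-1}$ for $m\le2^i$. Applying (6) to the last promotion of $A_2$ in a fullest window gives
$$\frac1{2T}\le\exp\bigl(-(n(i)-1)2^{-z(i)-1}\bigr).$$
Hence $n(i)\le1+2^{z(i)+1}(H+1)\ln2$, which implies (9) because $H\ge1$.

**Step 3: A good draw.** For $j=0,\dots,J$, put $h(j)=\lceil\log_Bn(jJ)\rceil$. We have $h(0)=0$, and
$$n(jJ)\le n((j+1)J)\le B\,n(jJ).$$
The increments of $h$ thus lie in $\{0,1\}$, so $h=h_\sigma$ for some word $\sigma$. By (6), $2^{-H-1}\beta\le b(A_2)\le2^H\beta$, so some available target satisfies $b(A_2)/2\le v\le b(A_2)$.

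Given that the rule makes a draw, it draws this pair $(\sigma,v)$ with probability $2^{-J}/(2H+2)$. Condition on this event. The plan $A_2$ obeys the added limits and reaches the target with depths at most $\kappa^*$. The selected plan $A$ therefore has $b(A)\ge b(A_2)/2$, and all its depths are at most $\kappa^*$.

**Step 4: Window counts of the selected plan.** We show that, for $i<H$, any $2^i$ consecutive weeks contain at most $B\,n(i)$ promotions of $A$. Since $H\le J^2$, there is a $j<J$ with $jJ\le i<(j+1)J$.

If $h(j+1)=h(j)$, enclose the window in one of length $B^{j+1}$. Its count is at most
$$B^{h(j)}\le B\,n(jJ)\le B\,n(i).$$
If $h(j+1)=h(j)+1$, split the window into $2^{i-jJ}$ windows of length $B^j$. Each contains at most $B^{h(j)}$ promotions, which is automatic for $j=0$. The count is at most
$$2^{i-jJ}B^{h(j+1)-1}\le2^{i-jJ}\,n((j+1)J)\le2^{i-jJ}\,2^{(j+1)J-i}\,n(i)=B\,n(i).$$

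**Step 5: Sampling.** Fix $(t,k)\in A$. Every lag is below $2^H$, and the lags in $[2^i,2^{i+1})$ correspond to $2^i$ consecutive weeks. By (8), (9) and Step 4,
$$\sum_{(s,l)\in A,\ s<t}\bigl(1-g_{t-s}(q^l)\bigr)\le\sum_{i=0}^{H-1}B\,n(i)\,2^{-z(i)}\le2BH(H+1)\le\frac1{2p}.$$
Let $\hat A$ be the sampled plan. Since $\prod(1-x_s)\ge1-\sum x_s$ for $x_s\in[0,1]$, we obtain $\mathbb E[G_{\hat A}(t)]\ge1/2$. This factor is independent of whether $(t,k)$ is kept, and all coefficients in $A$ are positive. Lemma 1 and (7) give
$$\mathbb E[POP(\hat A)]\ge\frac p2\,b(A)\ge\frac{\Phi^*}{32B(H+1)^4}.$$

All other draws earn nonnegative profit. Since $B=2^J$, the unconditional expected profit is at least
$$\frac{P_0}2+\frac12\cdot\frac{2^{-J}}{2(H+1)}\cdot\frac{\Phi^*}{32B(H+1)^4}\ \ge\ \frac{OPT}{128\cdot4^J(H+1)^5}.\qquad\square$$

## Appendix F: Proof of Theorem 4

Both lower bounds use slot instances with $S=0$ and $L=T$, and a parameter $\gamma\in(0,1)$ that tends to zero. The data do not depend on $\gamma$, so neither does the plan chosen by the rule.

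### 1. Two prices

*Lower bound.* Give reward $T^{-1/2}$ to weeks $1,\dots,T-1$ and reward 1 to week $T$. If the plan uses a week before $T$, set $g_m(q^1)=\gamma$ for all $m<T$. The plan earns at most $T^{-1/2}+T\gamma$, whereas $OPT\ge1$. Otherwise, set $g_m\equiv1$. The plan earns at most 1, whereas $OPT=1+(T-1)T^{-1/2}\ge\sqrt T$.

*Upper bound.* Let $D=\lceil\sqrt T\rceil$. Let $A$ be the LP plan for the separation $\max\{S,D\}$, and put $V=b(A)\ge0$. Note that $|A|\le D$. If $V\le P_0$, the rule returns the empty plan. Otherwise, it returns the promotions of $A$ whose coefficients are at least $V/(2D)$.

For the analysis, put $x=g_D(q^1)$ and $Z=\sum_{j=0}^{D-1}x^j\in[1,D]$. Cut the horizon into blocks of $D$ weeks and consider an optimal plan. Its $j$-th promotion within a block has fatigue factor at most $x^{j-1}$. The block therefore contributes to $\Phi$ at most $Z$ times the positive part of the largest coefficient that the plan uses in it.

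The best promotions of the odd blocks form a plan with separation $\max\{S,D\}$, and so do those of the even blocks. By Lemma 1,
$$OPT\le P_0+2ZV.$$
If $V\le P_0$, the ratio is at most $2D+1$.

If $V>P_0$, then $OPT\le3ZV$. List the retained coefficients in time order as $a_1,\dots,a_D$, padding with zeros at the end. Each retained coefficient is at least $V/(2D)$, and their sum is at least $V/2$. Hence $a_1+\dots+a_j\ge jV/(2D)$ for all $j\le D$. All lags between retained promotions exceed $D$. By Lemma 1 and summation by parts, the profit is at least
$$\sum_{j=1}^Da_jx^{j-1}\ge\frac{ZV}{2D}.$$
The ratio is at most $6D$.

### 2. Arbitrary ladders

*Lower bound.* Let $a=(T-1)/\ln T-1>0$ and $K=T$. Week $t$ is a slot of depth $t$ with reward $r_t=(1+1/a)^{t-T}$. Since
$$(1+1/a)^{T-1}\ge e^{(T-1)/(a+1)}=T\ge a,$$
we have $ar_1\le1$. Also, $\sum_{t<j}r_t=a(r_j-r_1)$ for every $j$.

A plan with no slot earns nothing, so let $j$ be the first slot of the plan. For $m<T$, set $g_m(q^k)=1$ if $k<j$, and $g_m(q^k)=\gamma$ if $k\ge j$. The plan earns at most $r_j+T\gamma$. The slots $1,\dots,j-1$ together with slot $T$ earn
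$$a(r_j-r_1)+1\ge ar_j.$$
Letting $\gamma\to0$ gives the lower bound $a$.

*Upper bound.* Let $\beta^+=\max\{0,\max_{t,k}b_t^k\}$. The best plan with at most one promotion can be read from the data and earns $P_0+\beta^+$. By Lemma 1, $OPT\le P_0+T\beta^+$, so the ratio is at most $T$. $\square$
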